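# BIN PACKING: LINEAR TIME AND ERROR BELOW $\sqrt n$ ON ASYMMETRIC RANDOM LISTS

Claude

*Autonomous unpublished manuscript*

## 1.

In the one-dimensional bin packing problem we are given a capacity $B$ and a list $S$ of $n$ objects with weights in $\{1,\dots,B\}$. The objects must be distributed among as few bins as possible, with total weight at most $B$ in each bin. The *absolute error* of an algorithm is the number of bins it uses above the optimum.

On arbitrary lists, polynomial algorithms attain the absolute errors $O(\ln^2 n)$ (see [2]) and $O(\ln n)$ (see [3]), and a recent preprint [4] shows that a constant error is NP-hard to attain. These algorithms are far from linear. The approximation schemes going back to [5] are linear for a fixed relative error $\varepsilon$, but the fastest published one known to us [6] needs about $\varepsilon^{-5}$ operations. Within linear time it guarantees an absolute error of about $n^{4/5}$.

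On random lists, cheap algorithms that join objects in pairs do better. For symmetric and for non-increasing distributions their expected error is $O(\sqrt n)$ (see [7]–[10]). Gimadi and Zalyubovskii [1] treated the wider classes of $B$-asymmetric and $B$-regular distributions. Their algorithm knows the distribution, is linear for $B=O(n)$, and fails with probability $O(B/n^2)$. Its absolute error on the two classes is $O(\sqrt{Bn\ln n})$ and $O(\sqrt{\alpha_pBn\ln n})$, respectively, where $\alpha_pB\ge1$ is the mean weight.

Smaller errors are known in special cases, such as very small $B$, where a linear program can be solved outright, or uniform distributions on a proper initial segment (see [11], [12]). For a symmetric distribution, however, the optimum contains a term of order $\sqrt n$ that is described by the supremum of a Gaussian process [13], and pairing does not find this term. We know of no earlier algorithm with nearly linear time and error $o(\sqrt n)$ even for the uniform distribution on $\{1,\dots,B\}$ with $B$ of order $n$.

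In this article we prove the following bounds. Each holds with probability $1-O(n^{-2})$, and $\tilde O$ hides a fixed power of $\ln n$.

* For every $B$ and every $B$-asymmetric distribution, which need not be known, a randomized algorithm attains the absolute error $\tilde O(n^{1/6})$ in time $O(n)$, and the error $O(\ln^2n)$ in time $\tilde O(n^{3/2})$. The linear bound excludes sorting, which is itself linear for $B\le n^{O(1)}$.
* For every $B\le n$ and every known non-increasing distribution, a randomized algorithm attains the absolute error $\tilde O(n^{1/3})$ in time $O(n)$.

The first result strengthens Theorem 2 of [1] on its whole class. Its main ingredient is a reduction of a random asymmetric list to $O(\ln n)$ packing problems with only $\tilde O(\sqrt n)$ objects each. The second result strengthens Theorem 3 of [1] for non-increasing distributions and does not need $B$ to be a power of two. It does not cover all $B$-regular distributions.

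Section 2 fixes the form of the estimates. In Section 3 we describe lists by their profiles, and in Section 4 we give two procedures for deterministic lists. Section 5 presents the main algorithm and bounds its probability of failure. Sections 6 and 7 contain the error bounds for $B$-asymmetric and non-increasing distributions, respectively.

## 2.

Let $F^*(S)$ be the optimal number of bins, and let $F_{\mathcal A}(S)$ be the number used by an algorithm $\mathcal A$. We put $F_{\mathcal A}(S)=\infty$ if the algorithm fails. As in [1], the algorithm has *estimates* $(\varepsilon_n,\delta_n)$ if
$$\Pr\{F_{\mathcal A}(S)>(1+\varepsilon_n)F^*(S)\}\le\delta_n ,$$
and it is *asymptotically exact* if both estimates tend to zero. The probability is taken over the list and the random choices of the algorithm.

The capacity and the distribution may depend on $n$. All hidden constants are absolute, and $n$ is assumed sufficiently large. Arithmetic operations, rounding and comparisons have unit cost. Lists are kept sorted by weight; for $B\le n^{O(1)}$, radix sorting achieves this in time $O(n)$. A step function is stored as the ordered list of its jumps.

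## 3.

Write $I_m=\{1,\dots,m\}$. Let $\chi_S(r)$ be the number of objects of weight $r$ in $S$. The *volume* $v(S)$ is the total weight divided by $B$. A function $p$ on $I_B$ is *$B$-asymmetric* [1] if $p_r\le p_{B-r}$ for $1\le r\le B/2$. Uniform, symmetric and non-decreasing distributions are examples.

We first put the objects of weight $B$ into separate bins and pack those of weight $B/2$ two to a bin. This loses at most one bin: if two objects of weight $B/2$ lie in different bins, one of them can be exchanged with the companions of the other. From now on lists contain no such objects, and $B\ge3$.

An object of weight $a$ is *small* if $a<B/2$ and *large* otherwise. Its *key* is $\min(a,B-a)\in I_h$, where $h=\lceil B/2\rceil-1$. The *profile* of $S$ is
$$W_S(x)=\sum_{r=x}^h\bigl(\chi_S(r)-\chi_S(B-r)\bigr),\qquad x\in I_h .$$
For a function $V$ on $I_h$ we put $V(h+1)=0$ and
$$\operatorname{Var}V=\sum_{x=1}^h|V(x)-V(x+1)|,\qquad \omega(V)=\frac1B\sum_{x=1}^hV(x).$$
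Every integer-valued $V$ is the profile of a list $J(V)$ with $\operatorname{Var}V$ objects. For each $x$ this list has $|V(x)-V(x+1)|$ objects, of weight $x$ if the difference is positive and of weight $B-x$ otherwise.

Let $L(S)$ be the number of large objects. The *cost* of a packing is the number of bins without a large object, so the number of bins is $L(S)$ plus the cost. A bin is *trivial* if it holds a large object and at most one small object. Deleting a trivial bin with its contents preserves the cost and does not lower the profile.

The next lemma is a cumulative form of the usual dominance argument (compare [14]).

**Lemma 1.** *Let $W_S\le W_T+k$ for an integer $k\ge0$. A packing of $T$ of cost $e$ can be turned into a packing of $S$ of cost at most $e+k$ in time $O(|S|+|T|+k)$.*

**Proof.** Add to $T$ $k$ objects of weight $h$, each in its own bin, and delete the trivial bins. Now $W_S\le W_T$.

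Call the small objects of $S$ and the large objects of $T$ *claims*. Call the large objects of $S$ and the small objects of $T$ *places*. The inequality $W_S(x)\le W_T(x)$ says that there are at least as many places as claims with key $\ge x$. Order both sets by decreasing key and assign the $i$-th claim to the $i$-th place. Each claim receives a place whose key is at least its own.

We define the *load* of a claim recursively. The load of a small object of $S$ is the object itself. The load of a large object $t$ of $T$ is the union of the loads of the claims assigned to the small objects in the bin of $t$. That bin has at least two small objects, so these claims have smaller keys than $t$, and the recursion is well founded. By induction, the weight of a load is at most the key of its claim.

Pack each large object of $S$ with the load assigned to it, if any. For each bin of $T$ without a large object, pack together the loads assigned to its objects. No bin overflows. Each small object of $S$ is packed exactly once, because the chain of claims whose loads contain it has increasing keys and ends in one of these bins. One pass through the claims in decreasing order of key finds all destinations. $\square$

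Let $\Phi(V)$ be the least cost of a packing of $J(V)$. By Lemma 1,
$$F^*(S)=L(S)+\Phi(W_S).$$
The function $\Phi$ is monotone and subadditive, and $\Phi(V+k)\le\Phi(V)+k$ for $k\ge0$.

A *pattern* $\tau$ is the vector of multiplicities of a collection of weights that fits in one bin. The value of the Gilmore–Gomory linear program is
$$\Lambda(S)=\min\Bigl\{\sum_\tau x_\tau:\ \sum_\tau x_\tau\tau\ge\chi_S,\ x\ge0\Bigr\}.$$
Rounding up a basic solution shows that $\Lambda(S)=\lim_m F^*(mS)/m$, where $mS$ consists of $m$ copies of $S$. Put $\varphi(V)=\lim_m\Phi(mV)/m$. Since $\omega(W_S)=v(S)-L(S)$, we have
$$\Lambda(S)=L(S)+\varphi(W_S),\qquad \omega\le\varphi\le\Phi. \tag{1}$$
By homogeneity and continuity, $\varphi$ extends to all real functions on $I_h$. It is non-negative, monotone and sublinear, and $\varphi(V+k)\le\varphi(V)+k$ for $k\ge0$.

## 4.

We first show that a packing can be replaced by a short one, whose size depends only on the height of the profile that must be covered.

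**Lemma 2.** *Let $U\le W_J$ and $U\le\Delta$, where $\Delta\ge0$ is an integer. From a packing of $J$ one can obtain in time $O(|J|)$ a sublist $T$ and a packing of it of no greater cost, such that*
$$W_T\ge U,\qquad -\Delta\le W_T\le2\Delta,\qquad \operatorname{Var}W_T\le|T|\le3\Delta. \tag{2}$$

**Proof.** Start with $T=J$. Whenever there is a trivial bin, delete it. If there is none and $W_T(1)>\Delta$, delete a lightest small object, of weight $y$, say. Before this deletion every key in $T$ is at least $y$, so $W_T(x)=W_T(1)\ge\Delta+1$ for $x\le y$. The deletion lowers only these values, and each by one. Thus $W_T\ge U$ is preserved.

Suppose that the process stops with $s$ small and $l$ large objects. Then $s-l\le\Delta$ and $s\ge2l$. Hence $l\le\Delta$ and $s\le2\Delta$, which gives (2). $\square$

Applying the lemma with $U=W$ to an optimal packing of $J(W)$, we obtain
$$\Phi(\max(W,-\Delta))=\Phi(W)\qquad\text{if } W\le\Delta. \tag{3}$$

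We also need a scheme for arbitrary lists. It is the method of Karmarkar and Karp [2] with two faster subroutines, and we claim no new idea in it. The subroutines are the following.

(A) ([15], Theorem 31.) Let a convex set lie in a cube of side $\lambda$ in $\mathbb R^d$. Suppose that an oracle either accepts a given point or returns a half-space that contains the set but not the point. A randomized algorithm either finds an accepted point, or certifies that the intersection of the cube with the returned half-spaces contains no ball of radius $\eta$. In expectation it makes $O(d\ln(d\lambda/\eta))$ calls and $O(d^3\ln^{O(1)}(d\lambda/\eta))$ other operations.

(B) ([6], Theorem 1.) Given $d$ weights with non-negative profits and $K\ge2$, a pattern whose profit is at least $1-1/K$ times the maximum can be found in time $O(d+K^2\ln^3K)$.

**Lemma 3.** *There are a constant $c\ge1$ and a randomized algorithm $\mathcal A_K$, $2\le K\le n$, with the following property. On a list $J$ of $O(n)$ objects it runs in time $O(|J|+K^3\ln^cn)$ and fails with probability $O(n^{-3})$. If it does not fail, it returns a packing of cost at most*
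$$\varphi(W_J)+O\bigl(K^{-1}v(J)\ln n+\ln^2n\bigr).$$

**Proof.** We abort a run of (A) when it exceeds four times either expected bound, and allow $O(\ln n)$ attempts. Each use of (A) then fails with probability at most $n^{-4}$. There will be $O(\ln^2n)$ uses.

*The linear program.* Consider $d\le K$ weights, all at least $B/K$, with multiplicity vector $b$ and value $\Lambda$. A pattern has at most $K$ objects. For an integer $\zeta\ge0$, apply (A) with $\eta=1/(4K(\zeta+1))$ to the set
$$\{y\in[0,1]^d:\ b\cdot y\ge\zeta,\ \ \tau\cdot y\le1\text{ for all }\tau\}.$$
The oracle checks the cube, the first inequality, and the pattern supplied by (B) for the profits $y$.

If a point $y$ is accepted, then $(1-1/K)y$ is dual feasible, so $\zeta\le(1+2/K)\Lambda$.

If no point is accepted, restrict the primal program to the returned patterns and the unit vectors. It has $m=O(d\ln n)$ variables, and its value is less than $\zeta+1$. Otherwise its dual would have a feasible point $y^*$ with $b\cdot y^*\ge\zeta+1$. The cube $\frac{\zeta}{\zeta+1}y^*+[0,4\eta]^d$ would then lie in $[0,1]^d$ and satisfy all returned inequalities, contrary to the certificate.

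Bisection between $0$ and $1+\sum b_i$ finds a value $\zeta$ of the second kind such that $\zeta-1$ is of the first kind. The solutions of the restricted program with $\sum x_\tau\le\zeta+2$ contain a cube of side $1/m$. Hence (A), with a direct check of the constraints, finds one of them. By pivoting, in $O(md^2)$ operations, we reduce its support to at most $d+1$ patterns without changing $\sum x_\tau\tau$ or $\sum x_\tau$. Thus in time $\tilde O(K^3)$ we obtain a feasible $x$ with at most $d+1$ non-zero entries and
$$\sum x_\tau\le(1+2/K)\Lambda+3. \tag{4}$$

*Rounding.* Postpone the objects lighter than $B/K$, and process the others in rounds. Let $v$ be the current volume and $\gamma=\max(4,v/K)$. In order of decreasing weight, form groups $G_1,G_2,\dots$, closing each as soon as its volume reaches $\gamma$. The sizes $n_i$ of the closed groups do not decrease.

Set aside $G_1$, the unfinished group, and the $n_i-n_{i-1}$ lightest objects of each closed $G_i$, $i\ge2$. Their volume is at most
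$$(\gamma+1)\Bigl(2+\sum_{i\ge2}\frac{n_i-n_{i-1}}{n_i}\Bigr)=O(\gamma\ln n),$$
so Next Fit packs them into $O(\gamma\ln n)$ bins. If nothing remains, stop. Otherwise round the remaining objects of each $G_i$ up to the largest weight in $G_i$. They are dominated by $G_{i-1}$, so $\Lambda$ does not increase. The rounded list has $d\le v/\gamma-1$ distinct weights.

Compute $x$ as in (4) and fill $\lfloor x_\tau\rfloor$ bins according to each pattern $\tau$. The objects left over form the next list. They are covered by the fractional parts of $x$, so their volume is at most $d+1\le\min(K,v/4)$. Also, the value $\Lambda$ of the next list plus the number of bins just filled is at most $\sum x_\tau$.

Since $\Lambda\le2v+1$, a round loses $O(\gamma\ln n)$ bins against $\Lambda$. There are $O(\ln n)$ rounds, and in all but the first we have $\gamma=4$ and at most $K^2$ objects. The total loss and the time are therefore as claimed.

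Finally, add the postponed objects in one pass through the bins, moving on whenever the next object does not fit. If a new bin is opened, all bins but one are filled above $B(1-1/K)$, and their number is at most $(1+2/K)v(J)+1$. The lemma now follows from (1). $\square$

## 5.

Now let the weights be independent with a common $B$-asymmetric distribution $p$, and write $W=W_S$. The list $J(W)$ may still have of order $n$ objects. Our algorithm keeps a short list whose profile lies above $W$, and repeatedly moves this profile about a quarter of the way down or further. It follows $W$ closely only where the two profiles are close.

Put
$$\Delta=\lceil3\sqrt{n\ln n}\,\rceil,\quad R=\lceil40\ln n\rceil,\quad D=\lceil\ln^2n\rceil,\quad N=9R\Delta\log_2(3\Delta).$$
Thus $N=O(\sqrt n\ln^{5/2}n)$. The letter $\sigma$ always ranges over $2,4,8,\dots$. The algorithm $\tilde{\mathcal A}_K$ has three steps.

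*Step 1.* If $\max W>\Delta$, fail. Otherwise cut $I_h$, from left to right, into maximal intervals (*blocks*) on which $W$ oscillates by at most $D$. As $\operatorname{Var}W\le n$, there are at most $1+n/D$ blocks. On each block let $U$ be the larger of $-\Delta$ and the maximum of $W$ on that block. Then
$$W\le U\le\max(W,-\Delta)+D,\qquad |U|\le\Delta. \tag{5}$$
Let $T$ consist of $\Delta$ objects of weight $h$, each in its own bin. It satisfies (2).

*Step 2.* Repeat the following round $\lceil4\ln\Delta\rceil$ times. Put $C=W_T$ and $s=C-U$, so that $0\le s\le3\Delta$. Starting from $\theta_\sigma(0)=0$, define
$$\theta_\sigma(x)=\begin{cases}1,& s(x)\ge2\sigma,\\ 0,& s(x)\le\sigma,\\ \theta_\sigma(x-1)&\text{otherwise},\end{cases}\qquad u=\sum_\sigma\frac\sigma2\,\theta_\sigma,\qquad V=C-u .$$
If $\operatorname{Var}V>N$, fail. Otherwise pack $J(V)$ by $\mathcal A_K$, and apply Lemma 2 with $U$ and $\Delta$ to obtain the new $T$.

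*Step 3.* Turn the packing of $T$ into a packing of $S$ by Lemma 1.

Let us check that Lemma 2 applies in Step 2. If $\theta_\sigma(x)=1$, then $\sigma<s(x)$, and summing the geometric progression gives $u\le s$. If $s(x)\ge4$ and $\sigma$ is the largest value with $2\sigma\le s(x)$, then $u(x)\ge\sigma-1>s(x)/4-1$. For $s(x)<4$ the bound $u(x)>s(x)/4-1$ is trivial. Hence
$$U\le V\le\tfrac34C+\tfrac14U+1. \tag{6}$$

We say that a function $W$ has a *comb* if there are an integer $m$, a value $\sigma$, and points $x_1<y_1<\dots<x_R<y_R$ such that
$$W\le m\ \text{ on }[x_1,y_R],\qquad W(x_i)\ge m-\tfrac32\sigma,\qquad W(y_i)\le m-2\sigma\quad(i\in I_R). \tag{7}$$

**Lemma 4.** *If $W\le\Delta$ and $W$ has no comb, then $\operatorname{Var}V\le N$ in every round.*

**Proof.** First, $U$ has no comb. Suppose that it has one. Then $U(x_i)>U(y_j)\ge-\Delta$ for all $i,j$. So $x_i$ and $y_j$ lie in different blocks, and $U(x_i)$ is the maximum of $W$ on the block of $x_i$. Move each $x_i$ within its block to a point where this maximum is attained. Since $W\le U$ and $U$ is constant on blocks, the new points form a comb of $W$.

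Fix $\sigma$ and cut $I_h$ from left to right into maximal intervals on which $C$ oscillates by at most $\sigma/2$. By (2), there are at most $1+6\Delta/\sigma$ of them. Suppose that $\theta_\sigma(x)\ne\theta_\sigma(x-1)$ at more than $2R$ points $x$ of one such interval $I$. Then $I$ contains points $x_1<y_1<\dots<x_R<y_R$ with $s(x_i)\le\sigma$ and $s(y_i)\ge2\sigma$. With $m=\max_IC$ they form a comb of $U=C-s$, which is impossible.

Thus $\theta_\sigma$ changes at most $2R(1+6\Delta/\sigma)$ times. It vanishes identically unless $2\sigma\le3\Delta$. Consequently,
$$\operatorname{Var}V\le\operatorname{Var}C+u(h)+\sum_{\sigma\le3\Delta/2}R(\sigma+6\Delta)\le6\Delta+3R\Delta+6R\Delta\log_2\tfrac{3\Delta}2\le N.\qquad\square$$

The next proof adapts the upcrossing argument of Dubins [16]. An additional step is needed because many objects may have the same key.

**Lemma 5.** *The profile $W$ has a comb with probability $O(n^{-2})$.*

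**Proof.** Condition on which objects have weight $B/2$ or $B$, and on the keys of all other objects. Give a small object the sign $+1$ and a large one the sign $-1$. The signs are independent. By asymmetry, each is $+1$ with probability at most $1/2$. In (7) we have
$$m-W(x)=j+\sum_{x_1\le r<x}\bigl(\chi_S(r)-\chi_S(B-r)\bigr),\qquad j=m-W(x_1)\in[0,\tfrac32\sigma].$$
There are at most $n$ possibilities for the non-empty set of objects with key $\ge x_1$. A comb requires $\sigma/2\le n$, so there are $O(n)$ possibilities for the pair $(\sigma,j)$. Fix these choices.

Reveal the signs of these objects one at a time in order of increasing key, breaking ties by index. Adding them to $j$ gives a walk with steps $\pm1$. Its *checkpoints* are the start and the moments at which all objects of a key have been revealed. The numbers $m-W(x)$ are values of the walk at checkpoints.

A *trial* starts at a checkpoint where the walk lies in $[0,\frac32\sigma]$. It *succeeds* if the walk is at least $2\sigma$ at a later checkpoint and is not negative at any checkpoint in between. The first trial starts at once, and each further trial starts at the first suitable checkpoint after a success. A comb implies that the first $R$ trials succeed.

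Given the past at the start of a trial, stop the walk when it reaches $-1$ or $2\sigma$, or runs out of steps. The stopped walk plus one is a non-negative supermartingale. It therefore stops at $2\sigma$ with probability at most
$$\frac{3\sigma/2+1}{2\sigma+1}\le\frac45 .$$
If it reaches neither level, the trial fails. If it stops at $-1$, the remaining steps up to the next checkpoint, possibly none, have a non-positive sum with probability at least $1/2$. In that case the trial also fails.

Each trial thus succeeds with conditional probability at most $9/10$. A comb has probability at most $O(n^2)(9/10)^R=O(n^{-2})$. $\square$

**Theorem 1.** *For every $B$, every $B$-asymmetric distribution and $2\le K\le n$, the algorithm $\tilde{\mathcal A}_K$ fails with probability $O(n^{-2})$.*

**Proof.** Under the same conditioning, the values of $W$ are given by at most $n$ different non-empty sums of independent signs with non-positive means. Hoeffding's inequality gives
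$$\Pr\{\max W>\Delta\}\le n\,e^{-\Delta^2/2n}\le n^{-3}.$$
By Lemmas 4 and 5, the test in Step 2 ever fails with probability $O(n^{-2})$. Each of the $O(\ln n)$ calls of $\mathcal A_K$ fails with probability $O(n^{-3})$. $\square$

## 6.

We can now prove the main result. Note that $\tilde{\mathcal A}_K$ does not use the distribution.

**Theorem 2.** *Let $B$ be arbitrary, let the distribution be $B$-asymmetric, and let $2\le K\le n$. On a sorted list the algorithm $\tilde{\mathcal A}_K$ runs in time $O(n+K^3\ln^{c+1}n)$, and with probability $1-O(n^{-2})$*
$$F_{\tilde{\mathcal A}_K}(S)-F^*(S)=O\Bigl(\frac{\sqrt n\,\ln^{7/2}n}{K}+\ln^2n\Bigr).$$
*In particular:*

(a) *for $K=\lceil n^{1/3}/\ln^cn\rceil$ the time is $O(n)$, the absolute error is $\tilde O(n^{1/6})$, and the algorithm is asymptotically exact with estimates $\varepsilon_n=\tilde O(n^{-5/6})$, $\delta_n=O(n^{-2})$;*

(b) *for $K=\lceil\sqrt n\ln^{3/2}n\rceil$ the time is $\tilde O(n^{3/2})$ and the absolute error is $O(\ln^2n)$.*

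**Proof.** Steps 1 and 3 take time $O(n)$. In each round the function $s$ has $O(n/D+\Delta)$ jumps, and $V$ is computed with $O(\ln n)$ operations per jump. The rest of the round takes time $O(N+K^3\ln^cn)$. Summing over $O(\ln n)$ rounds gives the time bound.

By Theorem 1, we may suppose that the algorithm does not fail. Let $e_t$ be the cost of the packing of $T$ after $t$ rounds, so that $e_0=\Delta$. Since $v(J(V))\le N$, the error term of Lemma 3 is at most some $E=O(K^{-1}N\ln n+\ln^2n)$. In round $t+1$ we have $\varphi(C)\le e_t$. From (6) and the properties of $\varphi$ we obtain
$$e_{t+1}\le\varphi(V)+E\le\tfrac34e_t+\tfrac14\varphi(U)+E+1 .$$
By induction,
$$e_t\le\varphi(U)+(3/4)^t\Delta+4(E+1),$$
and the middle term is at most $1$ after the last round. By (1), (5) and (3),
$$\varphi(U)\le\Phi(U)\le\Phi(\max(W,-\Delta))+D=\Phi(W)+D .$$
Step 3 does not increase the cost, because $W\le U\le W_T$. The absolute error is therefore at most $4E+D+O(1)$, as required.

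It remains to estimate the relative error in (a). Each weight of the original list is at least $B/2$ with probability at least $1/2$. Except with exponentially small probability there are at least $n/3$ such weights, and then $F^*(S)\ge n/6$. $\square$

**Remark 1.** The proof uses nothing about $\mathcal A_K$ except its guarantee on lists of at most $N$ objects. Any other algorithm with the guarantee $\Lambda+E$ on such lists gives the absolute error $4E+O(\ln^2n)$ after $O(\ln n)$ calls. Applied directly to $S$, Lemma 3 gives only $\tilde O(n^{2/3})$ in linear time.

**Remark 2.** For First Fit Decreasing the order $\sqrt n$ cannot be lowered by a better analysis. Let $B=10$, and let the weights be uniform on $\{3,4,6,7\}$. With probability bounded away from zero, both $i=\chi_S(4)-\chi_S(6)$ and $j=\chi_S(3)-\chi_S(7)$ lie in $[\sqrt n,2\sqrt n]$. First Fit Decreasing then has cost $i/2+j/3+O(1)$, whereas bins of the form $4+3+3$ allow the cost $i/2+j/4+O(1)$.

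## 7.

Now let $3\le B\le n$, and let the distribution $p_1\ge\dots\ge p_B$ be given to the algorithm. The profile may have height of order $n$, so Lemma 2 no longer shortens the list. Instead we pack most of the surplus of small objects by a fixed plan, and keep a reserve that absorbs the random fluctuations.

For $r,x\in I_h$ put
$$q_r=p_r-p_{B-r},\quad \pi_r=p_r+p_{B-r},\quad \nu=\frac1B\sum_{r=1}^h rq_r,\quad \overline W(x)=n\sum_{r=x}^hq_r .$$
The function $q$ is non-negative and non-increasing, and $\nu\le1/2$. Moreover, $\overline W$ is the expectation of $W_S$, and $\omega(\overline W)=n\nu$.

The plan is the decomposition into bundles from [1], adapted to fractional multiplicities and arbitrary $B$. Its continuous counterpart is classical (see [10]).

**Lemma 6.** *Let $w$ be a non-negative non-increasing function on $I_h$ with $\sum w_r\le n$. In time $O(n)$ one can construct a list $T$ of small objects with $|W_T(x)-\sum_{r\ge x}w_r|=O(\ln n)$ for all $x$, and pack it into at most $\lceil B^{-1}\sum rw_r\rceil$ bins.*

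**Proof.** A *task of size $b$* consists of a non-negative non-increasing function $w$ that vanishes beyond $b$, together with at least $b^{-1}\sum rw_r$ compartments of capacity $b$. The initial task has size $B$, and its compartments are the bins.

To process a task, take $w_{b-r}$ copies of the bundle $\{r,b-r\}$ for $0\le r<b/2$; for $r=0$ the bundle is a single object. If $b$ is even, take also $w_{b/2}/2$ copies for $r=b/2$. Make these numbers integral by rounding their partial sums down, and put each bundle into its own compartment. The rounding changes the total over any interval of values of $r$ by less than $1$. Hence it changes the number of objects of weight $\ge x$ by less than $2$.

The residue $w'_r=w_r-w_{b-r}$, $1\le r<b/2$, is non-negative and non-increasing. At least $m=b^{-1}\sum rw'_r$ compartments are still empty. If $m>0$, cut $\lceil m\rceil$ of them into parts of capacities $b_1=\lfloor b/2\rfloor$ and $b_2=\lceil b/2\rceil$. The parts of capacity $b_i$, with the function $(b_i/b)w'$, form a new task. Tasks of equal depth and size are merged by addition.

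At depth $k$ only the sizes $\lfloor B/2^k\rfloor$ and $\lceil B/2^k\rceil$ occur, and a task of size at most $2$ leaves no residue. So there are $O(\ln n)$ tasks, of total size $O(B)$. This proves the bound on $W_T$. Only weights in the support of the original $w$ are used. A unit of $w_r$ accounts for $r/b$ compartments in a task of size $b\ge r$, and these amounts sum to $O(1)$ over the depths. Thus $O(n)$ compartments are created in all. $\square$

The next lemma explains why a reserve helps. It uses dual feasible functions in the sense of Lueker [17].

**Lemma 7.** *For every real function $V$ on $I_h$ there is a function $g$ on $I_h$ such that*
$$\varphi(V)=\omega(V)-\sum_{r=1}^hg(r)\bigl(V(r)-V(r+1)\bigr), \tag{8}$$
$$\sum_{r<h}|g(r+1)-g(r)|\le1,\qquad \nu\sum_{r=1}^h\pi_r|g(r)|\le17\,\Gamma,\quad\text{where }\ \Gamma=\sum_{r=1}^hq_rg(r). \tag{9}$$

**Proof.** Since $\varphi$ is sublinear, there is a linear functional $\ell\le\varphi$ with $\ell(V)=\varphi(V)$. For $r\in I_h$ let $f(r)$ be the value of $\ell$ on the profile of one object of weight $r$, and put $f(B-r)=1-f(r)$. For even $B$ put $f(B/2)=1/2$. Define $g(r)=r/B-f(r)$ for $1\le r<B$. Then (8) holds, and $g(B-r)=-g(r)$.

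If a list $A$ without objects of weight $B/2$ fits in one bin, then
$$\sum_{a\in A}f(a)=L(A)+\ell(W_A)\le\Lambda(A)\le1 .$$
The lists $\{B-1\}$, $\{h,h\}$ and $\{r,B-r-1\}$, $r<h$, show that $f$ is non-decreasing on $I_h$ with values in $[0,1/2]$. This gives the first inequality in (9).

Also $f(x)+f(y)+f(z)\le1$ for positive integers with $x+y+z=B$; if $z=B/2$, use the list $\{x,x,y,y\}$. Hence
$$g(x+y)\le g(x)+g(y)\qquad\text{for }x+y<B .$$
Put $A_t=\sum_{r\le t}g(r)$ and $\kappa_t=A_t/(t(t+1))$. Summing the last inequality over $x+y=t+1$, we obtain
$$g(t+1)\le2A_t/t=2(t+1)\kappa_t,\qquad 1\le t\le B-2 .$$
It follows that $A_{t+1}\le A_t(t+2)/t$, that is, $\kappa_{t+1}\le\kappa_t$. Since $A_{B-1}=0$, the number $\kappa=\kappa_h$ is non-negative.

For $r\le h$ we have $B-r-1\ge h$, so $-g(r)=g(B-r)\le2B\kappa$. Apply this at the point $mr$, where $m=\lfloor h/r\rfloor\ge B/(8r)$. We get $g(r)\ge g(mr)/m\ge-16\kappa r$, and therefore
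$$|g(r)|\le g(r)+32\kappa r,\qquad r\in I_h .$$
Summation by parts, with $q_{h+1}=0$, gives
$$\Gamma=\sum_{t=1}^h(q_t-q_{t+1})A_t\ge\kappa\sum_{t=1}^h(q_t-q_{t+1})\,t(t+1)=2\kappa B\nu .$$
Consequently,
$$\sum_{r=1}^h q_r|g(r)|\le\Gamma+32\kappa B\nu\le17\Gamma,\qquad \sum_{r=1}^h|g(r)|\le17\kappa h(h+1)\le\tfrac{17}4\kappa B^2 .$$
Monotonicity of $p$ gives $p_{B-r}\le2/B$, so $\pi_r\le q_r+4/B$. Thus
$$\nu\sum_{r=1}^h\pi_r|g(r)|\le17\nu\Gamma+17\kappa B\nu\le17\Gamma.\qquad\square$$

We now describe the algorithm $\hat{\mathcal A}$. Put
$$\beta=n^{-1/3},\qquad M=4n^{2/3}\sqrt{\ln n},\qquad \rho=\min\bigl(1,\,17M/(n\nu)\bigr),$$
with $\rho=1$ if $\nu=0$. For an interval $I\subset I_h$ write
$$\pi(I)=\sum_{r\in I}\pi_r,\qquad z(I)=\sum_{r\in I}\bigl(\chi_S(r)-\chi_S(B-r)-nq_r\bigr).$$
Cut $I_h$ from left to right into intervals $P_1,P_2,\dots$, closing each as soon as $\pi(P_j)\ge\beta$. A final piece of mass less than $\beta$ may remain. Let $r_j$ be the last point of $P_j$, and put
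$$Z(x)=\sum_{j:\,r_j\ge x}z(P_j),\qquad V=\rho\overline W+Z .$$
The algorithm fails unless
$$|z(P_j)|\le M\pi(P_j)\ \text{ for all } j,\qquad |W_S-\overline W-Z|\le2M\beta . \tag{10}$$

Let $J$ be the union of $J(\lceil\rho\overline W\rceil)$ and $J(\lceil Z\rceil)$. The first list has at most $n$ objects, all small, and volume at most $17M+1$. The second has at most $M+1/\beta$ objects. Thus $v(J)=O(M)$ and $V\le W_J\le V+2$.

The algorithm packs $J$ by $\mathcal A_K$ with $K=\lceil n^{1/3}/\ln^cn\rceil$. It constructs and packs the list $T$ of Lemma 6 for $w=(1-\rho)nq$. By (10), $W_S\le W_{T\cup J}+O(M\beta)$, and Lemma 1 turns these two packings into a packing of $S$.

**Theorem 3.** *Let $B\le n$, and let the distribution $p$ be non-increasing and known. The algorithm $\hat{\mathcal A}$ runs in time $O(n)$, and with probability $1-O(n^{-2})$ its absolute error is $\tilde O(n^{1/3})$. With $\alpha_p=B^{-1}\sum rp_r$, it has the estimates*
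$$\varepsilon_n=\tilde O(n^{-2/3}/\alpha_p),\qquad \delta_n=O(n^{-2})+e^{-n\alpha_p/8}.$$

**Proof.** The time bound follows from Lemmas 1, 3 and 6.

The quantity $z(I)$ is a sum of $n$ independent centered variables, bounded by $2$ in absolute value, with total variance at most $n\pi(I)$. Put $\mu=\max(\pi(I),\beta)$. By Bernstein's inequality,
$$|z(I)|\le4\sqrt{n\mu\ln n}\le M\mu$$
except with probability $O(n^{-5})$. So this bound holds for all intervals at once with probability $1-O(n^{-3})$. It gives the first part of (10). At any point, $W_S-\overline W-Z$ is a signed sum of at most two values $z(I)$ with $\pi(I)<\beta$: one for a proper initial part of some $P_j$, and one for a part of the final piece. This gives the second part. Together with Lemma 3, the probability of failure is $O(n^{-3})$.

Suppose that the algorithm does not fail. The error term of Lemma 3 is $\tilde O(M/K)=\tilde O(n^{1/3})$, and also $M\beta=\tilde O(n^{1/3})$. The resulting cost is therefore at most
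$$(1-\rho)\,\omega(\overline W)+\varphi(V)+\tilde O(n^{1/3}). \tag{11}$$
If $\rho=1$, then $\varphi(V)\le\Phi(W_S)+2M\beta$ by (10) and (1), and the error bound follows.

Let $\rho<1$, so that $\rho n=17M/\nu$. Take the function $g$ of Lemma 7 for $V$. The points of $P_j$ other than $r_j$ have total mass less than $\beta$. Hence (9) gives
$$\sum_j\pi(P_j)|g(r_j)|\le\sum_r\pi_r|g(r)|+\beta\le17\Gamma/\nu+\beta .$$
By (8) and (10),
$$\varphi(V)-\omega(V)=-\rho n\Gamma-\sum_jz(P_j)g(r_j)\le-\rho n\Gamma+17M\Gamma/\nu+M\beta=M\beta .$$
The first two terms of (11) thus sum to at most
$$\omega(\overline W+Z)+M\beta\le\omega(W_S)+2M\beta\le\Phi(W_S)+2M\beta ,$$
and the error bound follows again.

Finally, by Chernoff's inequality, the volume of the original list is at least $n\alpha_p/2$ except with probability $e^{-n\alpha_p/8}$. This gives the stated estimates. $\square$

**Remark 3.** Since $\alpha_pB\ge1$, the relative error bound $\sqrt{B\ln n/(n\alpha_p)}$ of [1] is never below $n^{-1/2}/\alpha_p$. For non-increasing distributions Theorem 3 therefore gains a factor of at least $n^{1/6}$, up to logarithms. We do not know whether an error $o(\sqrt n)$ is attainable in linear time for all $B$-regular distributions, and we do not claim that the exponents $1/6$ and $1/3$ are optimal.

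## References

1. E.Kh. Gimadi and V.V. Zalyubovskii, *Bin packing: asymptotically exact approach*, Russian Math. (Iz. VUZ) **41** (1997), no. 12, 23–31.
2. N. Karmarkar and R.M. Karp, *An efficient approximation scheme for the one-dimensional bin-packing problem*, Proc. 23rd FOCS, 1982, 312–320.
3. R. Hoberg and T. Rothvoss, *A logarithmic additive integrality gap for bin packing*, Proc. 28th SODA, 2017, 2616–2625.
4. OpenAI, *Additive hardness and unbounded configuration gaps in bin packing*, preprint, 2026, github.com/openai/math.
5. W. Fernandez de la Vega and G.S. Lueker, *Bin packing can be solved within $1+\varepsilon$ in linear time*, Combinatorica **1** (1981), 349–355.
6. K. Jansen and S.E.J. Kraft, *A faster FPTAS for the unbounded knapsack problem*, European J. Combin. **68** (2018), 148–174; arXiv:1504.04650.
7. W. Knödel, *A bin packing algorithm with complexity $O(n\log n)$ and performance 1 in the stochastic limit*, Lecture Notes in Comput. Sci. **118** (1981), 369–378.
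8. G.S. Lueker, *An average-case analysis of bin packing with uniformly distributed item sizes*, Tech. Report 181, Univ. of California, Irvine, 1982.
9. N. Karmarkar, *Probabilistic analysis of some bin-packing problems*, Proc. 23rd FOCS, 1982, 107–111.
10. E.G. Coffman, Jr. and G.S. Lueker, *Probabilistic Analysis of Packing and Partitioning Algorithms*, Wiley, 1991.
11. J.L. Bentley, D.S. Johnson, F.T. Leighton, C.C. McGeoch, and L.A. McGeoch, *Some unexpected expected behavior results for bin packing*, Proc. 16th STOC, 1984, 279–288.
12. E.G. Coffman, Jr., C. Courcoubetis, M.R. Garey, D.S. Johnson, P.W. Shor, R.R. Weber, and M. Yannakakis, *Perfect packing theorems and the average-case behavior of optimal and online bin packing*, SIAM Review **44** (2002), 95–108.
13. W.T. Rhee and M. Talagrand, *Optimal bin packing with items of random sizes III*, SIAM J. Comput. **18** (1989), 473–486.
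14. S. Martello and P. Toth, *Lower bounds and reduction procedures for the bin packing problem*, Discrete Appl. Math. **28** (1990), 59–70.
15. Y.T. Lee, A. Sidford, and S.C.-W. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proc. 56th FOCS, 2015; full version arXiv:1508.04874.
16. L.E. Dubins, *Rises and upcrossings of nonnegative martingales*, Illinois J. Math. **6** (1962), 226–241.
17. G.S. Lueker, *Bin packing with items uniformly distributed over intervals $[a,b]$*, Proc. 24th FOCS, 1983, 289–297.
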